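# Global Convergence and Nonconvergence of Limited Memory Quasi-Newton Methods on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the limited memory BFGS method (L-BFGS) with its standard scaling and memory $m$; the case $m=1$ is the memoryless Perry–Shanno method. For a convex function with a Lipschitz gradient and a bounded level set, we prove that the method with Wolfe line search converges for every $m$, with the dimension-free bound $f(x_k)-\min f=O(m^{2/3}k^{-1/3})$. When $m=1$ and $f$ is convex and bounded below, either hypothesis alone gives $\liminf\|g_k\|=0$. We prove that for every $m\ge2$ neither hypothesis alone suffices. In particular, L-BFGS with exact line searches satisfying the strong Wolfe conditions can fail on a convex $C^\infty$ function of three variables that has a bounded Hessian and attains its minimum. The results also hold for a truncated non-quasi-Newton version of the method.

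**Keywords** limited memory BFGS method; memoryless non-quasi-Newton method; Wolfe line search; global convergence; counterexample.

**MR(2000) Subject Classification** 65K10; 90C25; 90C53

## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in R^n, \tag{1.1}$$
where $f$ is convex, continuously differentiable and bounded below. Write $g=\nabla f$.

The memoryless quasi-Newton method of Perry [2] and Shanno [3] applies one BFGS update to a scaled identity matrix. Its convergence was studied further by Dai [4]. Jiao, Yu and Chen [1] brought function values into the update. They proved that a hybrid of their method and the Perry–Shanno method converges on convex $C^2$ functions with a bounded level set and a Lipschitz gradient. Their main tool is a lower bound for the product of the steplengths.

In large scale computation one normally keeps $m\ge2$ updates, which gives the L-BFGS method [5, 6]. The convergence theorem of Liu and Nocedal [6] assumes uniform convexity. Powell's theorem [7] for the full BFGS method needs only convexity. For that method a Lipschitz gradient and a lower bound on $f$ are enough, and complexity bounds in this setting were recently given in [8]. We know of no published result that decides whether standard L-BFGS with $m\ge2$ converges on smooth convex functions. The counterexamples in [9, 10, 11] are nonconvex, and those in [12] are nondifferentiable.

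This paper answers the question. For convex $f$ that is bounded below, and Wolfe line searches, we obtain the following.

- If the level set is bounded **and** the gradient is Lipschitz, the method converges for every $m$, at a rate independent of $n$ (Theorem 3.2).
- If $m=1$, either condition alone gives $\liminf\|g_k\|=0$ (Proposition 3.3, a variant of known arguments).
- If $m\ge2$, neither condition alone gives this conclusion, already in $R^3$ and with exact line searches (Theorem 5.1).

Thus there are smooth convex problems on which both the memoryless method and the full BFGS method produce arbitrarily small gradients, while L-BFGS with a prescribed memory $m\ge 2$ does not. The cause is the standard scaling of the initial matrix.

## 2. Derivation of the limited memory method

As in [1], put $f_k=f(x_k)$, $g_k=g(x_k)$, $\delta_k=x_{k+1}-x_k$, $\gamma_k=g_{k+1}-g_k$ and $R_k=f_{k+1}-f_k-g_k^T\delta_k$. Also put
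$$\Delta_k=-g_k^T\delta_k,\qquad t_k=\frac{\delta_k^T\gamma_k}{\|\gamma_k\|^2}.$$
Fix $\omega\in(0,1]$. For a weight $\theta_k\in[\omega,2]$ define
$$U_k(B)=B-\frac{B\delta_k\delta_k^TB}{\delta_k^TB\delta_k}+\theta_k\frac{\gamma_k\gamma_k^T}{\delta_k^T\gamma_k}. \tag{2.1}$$
The Wolfe conditions, with $\beta\in(0,\frac12)$ and $\sigma\in(\beta,1)$, can be written as
$$f_k-f_{k+1}\ge\beta\Delta_k,\qquad \delta_k^T\gamma_k\ge(1-\sigma)\Delta_k. \tag{2.2}$$

**Method L($m$).**

Step 1. Choose $x_1$. Set $B_1=I$ and $k=1$.

Step 2. Stop if $g_k=0$. Otherwise set $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$ satisfies (2.2).

Step 3. Set $\tau_{k+1}=t_k$ and
$$B_{k+1}=U_k\circ\cdots\circ U_{\max\{1,k-m+1\}}(\tau_{k+1}^{-1}I).$$
Increase $k$ by one and go to Step 2.

With $\theta_k=1$ this is the standard L-BFGS method. With $m=1$ and $\theta_k=2R_k/\delta_k^T\gamma_k$, Step 3 is the non-quasi-Newton formula (2.9) of [1]. Convexity gives $R_k\le\delta_k^T\gamma_k$, so the truncated weight
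$$\theta_k=\max\{\omega,\ 2R_k/\delta_k^T\gamma_k\} \tag{2.3}$$
is admissible. Safeguards of this kind go back to [13, 14].

**Lemma 2.1** *Let $\delta_k^T\gamma_k>0$, $0\prec B\preceq B'$ and $c\ge1$. Then*
$$0\prec U_k(B)\preceq U_k(B'),\qquad U_k(cB)\preceq c\,U_k(B),\qquad \|U_k(B)\|\le\|B\|+\theta_k/t_k,$$
$$\det U_k(B)=\frac{\theta_k\delta_k^T\gamma_k}{\delta_k^TB\delta_k}\det B,\qquad \frac{\det U_k(B')}{\det U_k(B)}\le\frac{\det B'}{\det B}. \tag{2.4}$$

**Proof** The first line follows from
$$z^TU_k(B)z=\min_{a\in R}\,(z-a\delta_k)^TB(z-a\delta_k)+\theta_k\frac{(\gamma_k^Tz)^2}{\delta_k^T\gamma_k}.$$
The equality in (2.4) is the determinant formula for the BFGS update with the pair $(\delta_k,\theta_k\gamma_k)$. It implies the inequality, since $\delta_k^TB\delta_k\le\delta_k^TB'\delta_k$. ∎

## 3. Global convergence of the limited memory method

Besides the standing assumptions on (1.1), we consider two conditions.

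**H1** The level set $\Omega=\{x: f(x)\le f_1\}$ is bounded. Its diameter is denoted by $D$.

**H2** The gradient is Lipschitz on $R^n$ with constant $L$.

Convexity and H2 give the standard inequality $\|\gamma_k\|^2\le L\,\delta_k^T\gamma_k$, that is,
$$t_k\ge1/L. \tag{3.1}$$
We assume that the method does not stop, since otherwise it has found a minimizer.

The next result takes the place of the steplength estimate [1, Theorem 3.2]. Like Powell [7], we use determinants. We apply them to auxiliary matrices built with a fixed scale $s$, which remains free.

**Theorem 3.1** *Allow arbitrary scalings $\tau_k>0$ in Method L($m$), with $B_1=\tau_1^{-1}I$. Then for all $s>0$ and $N\ge1$,*
$$\prod_{k=1}^N\lambda_k\max\Big\{1,\frac{\tau_k}{s}\Big\}\max\Big\{1,\frac{s}{t_k}\Big\}\ge c_0^N,\qquad c_0=\frac{\omega(1-\sigma)}2. \tag{3.2}$$

**Proof** For $1\le i\le k$ let
$$M_{i,k}=U_{k-1}\circ\cdots\circ U_i(s^{-1}I),\qquad \Phi(i,k)=\det(sM_{i,k}),$$
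so that $\Phi(k,k)=1$.

First consider appending a pair. If $i=\max\{1,k-m\}$, Lemma 2.1 gives $M_{i,k}\preceq\max\{1,\tau_k/s\}B_k$. Since $\delta_k^TB_k\delta_k=\lambda_k\Delta_k$, (2.2) and (2.4) give
$$\frac{\Phi(i,k+1)}{\Phi(i,k)}\ge\frac{\theta_k(1-\sigma)}{\lambda_k\max\{1,\tau_k/s\}}.$$

Next consider deleting the oldest pair. For $i<k$, apply the inequality in (2.4) along the updates $U_{i+1},\dots,U_{k-1}$ to the matrices
$$s^{-1}I\ \preceq\ B':=s^{-1}I+\theta_i\gamma_i\gamma_i^T/\delta_i^T\gamma_i .$$
Since $U_i(s^{-1}I)\preceq B'$ and the updates are monotone, we obtain
$$\frac{\Phi(i,k)}{\Phi(i+1,k)}\le\det(sB')=1+\frac{\theta_is}{t_i}\le\frac{2\theta_i}{\omega}\max\Big\{1,\frac s{t_i}\Big\}.$$

Now pass from $\Phi(1,1)=1$ to $\Phi(N+1,N+1)=1$. Append and delete pairs as the method does, and finally delete those that remain. Each of the $N$ pairs is appended once and deleted once. Multiplying the estimates gives (3.2). ∎

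**Theorem 3.2** *Let H1 and H2 hold, and let $m\ge1$. Then Method L($m$) satisfies*
$$f_{N+1}-\min f\le\frac{LD^2}{1-\sigma}\left(\frac{16(2m+1)^2}{\omega^2\beta N}\right)^{1/3},\qquad N\ge1. \tag{3.3}$$
*In particular, every limit point of $\{x_k\}$ is a minimizer, and $g_k\to0$.*

**Proof** Fix $N$. Put $r_k=f_k-\min f$, $r=r_{N+1}>0$ and $M=2m+1$.

Rescaling $B_1$ and $\lambda_1$ together does not change the iterates, so we may take $\tau_1=t_N$. Then $\tau_1,\dots,\tau_N$ is a permutation of $t_1,\dots,t_N$, and (3.2) becomes
$$\prod_{k=1}^N\lambda_k\max\{t_k/s,\ s/t_k\}\ge c_0^N. \tag{3.4}$$
By (3.1), the case $s=1/L$ reads $\prod\lambda_kLt_k\ge c_0^N$. Multiply this by (3.4) and take square roots:
$$\prod_{k=1}^N\lambda_k\sqrt L\,\max\{t_k/\sqrt s,\ \sqrt s\}\ge c_0^N. \tag{3.5}$$

Lemma 2.1 and (3.1) give $\|B_k\|\le ML$, and convexity gives $r_k\le D\|g_k\|$. Hence
$$\lambda_k=\frac{\Delta_k}{g_k^TB_k^{-1}g_k}\le\frac{MLD^2\Delta_k}{r_k^2}.$$
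The Cauchy–Schwarz inequality and (2.2) give
$$\Delta_kt_k\le\frac{\Delta_k\|\delta_k\|^2}{\delta_k^T\gamma_k}\le\frac{D^2}{1-\sigma},\qquad 
\sum_{k=1}^N\frac{\Delta_k}{r_k^2}\le\frac1\beta\sum_{k=1}^N\Big(\frac1{r_{k+1}}-\frac1{r_k}\Big)\le\frac1{\beta r}.$$
Bound the maximum in (3.5) by the sum, and apply the arithmetic-geometric mean inequality. This yields
$$c_0\le ML^{3/2}D^2\left(\frac{D^2}{(1-\sigma)r^2\sqrt s}+\frac{\sqrt s}{\beta Nr}\right).$$
Minimizing over $s$ gives $c_0\le2ML^{3/2}D^3/\sqrt{\beta(1-\sigma)Nr^3}$, which is (3.3). The remaining assertions follow from the compactness of $\Omega$. ∎

Condition H2 was used only through (3.1). If $f\in C^2$ and H1 holds, then (3.1) holds with $L=\max_\Omega\|\nabla^2f\|$. So Theorem 3.2 covers every convex $C^2$ function with a bounded level set.

For $m=1$ less is needed. The following variant of the arguments in [1, 3, 4] is included for comparison with Section 5.

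**Proposition 3.3** *If $m=1$ and either H1 or H2 holds, then $\liminf\|g_k\|=0$.*

**Proof** In both cases $g$ is uniformly continuous on the closed unit neighbourhood of $\Omega$. Let $\varpi$ be its modulus of continuity there. Evaluate the nonnegative function $f(x)-f_k-g_k^T(x-x_k)$ at $x_{k+1}-h\gamma_k/\|\gamma_k\|$, where $0<h\le1$. This gives $\|\gamma_k\|\le R_k/h+\varpi(h)$. Since $R_k\le\Delta_k\to0$, we get $\gamma_k\to0$.

With $V=I-\gamma_k\delta_k^T/\delta_k^T\gamma_k$ we have
$$B_{k+1}^{-1}=t_kV^TV+\frac{\delta_k\delta_k^T}{\theta_k\delta_k^T\gamma_k},\qquad \|V\|\le\frac{\|\delta_k\|\|\gamma_k\|}{\delta_k^T\gamma_k}.$$
Thus $\|B_{k+1}^{-1}\|\le2\|\delta_k\|^2/(\omega\delta_k^T\gamma_k)$, while $\|B_{k+1}\|\le3/t_k$. The numbers $\pi_k=\|\delta_k\|/\Delta_k$ therefore satisfy
$$\pi_{k+1}\le\frac{(\|B_{k+1}\|\|B_{k+1}^{-1}\|)^{1/2}}{\|g_{k+1}\|}\le\frac{\sqrt{6/\omega}}{1-\sigma}\,\frac{\|\gamma_k\|}{\|g_{k+1}\|}\,\pi_k.$$
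If $\inf\|g_k\|>0$, then $\pi_k\to0$ geometrically. This is impossible, because $\pi_k\ge1/\|g_k\|$ and $\|g_k\|=O(k)$. ∎

**Remark 3.4** Suppose that the scalings are instead confined to an interval $[\tau_-,\tau_+]\subset(0,\infty)$. Then H2 alone suffices for every $m$. Indeed, (3.2) with $s=1/L$ bounds the geometric mean of the $\lambda_k$ from below. Also $\lambda_k\|g_k\|^2\le(\tau_-^{-1}+2mL)\Delta_k$. Hence $\min_{k\le N}\|g_k\|^2=O(1/N)$.

## 4. Construction of a nonconvergent sequence

As in [9, 10], we construct steps and gradients first and the function afterwards. In each block of $m$ iterations, the gradients lie in one plane and the steps in another. The last step of a block changes the gradient very little, which makes the next scaling very large. This scaling turns a tiny perturbation of the gradient into a long step in a new direction.

### 4.1 Formal iterations

Fix $m\ge2$ and take $\theta_k=1$. From now on the iterations are numbered from $-1$. We write $\delta_k=\Delta_kp_k$, where $p_k$ is the search direction normalized by $g_k^Tp_k=-1$.

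At each iteration we choose $\Delta_k>0$ and a nonzero $g_{k+1}$ with $g_{k+1}^Tp_k=0$. The method then determines $p_{k+1}$. Since $\gamma_k^Tp_k=1$, the inverse form of (2.1) is
$$H\mapsto T_kHT_k^T+\Delta_kp_kp_k^T,\qquad T_k=I-p_k\gamma_k^T.$$
Let $K_{k+1}$ be the inverse matrix reached just before the last update in the computation of $B_{k+1}^{-1}$. Since $T_k^Tg_{k+1}=g_{k+1}$,
$$p_{k+1}=-\frac{T_kK_{k+1}g_{k+1}}{W_{k+1}},\qquad W_{k+1}=g_{k+1}^TK_{k+1}g_{k+1}. \tag{4.1}$$
In particular $\gamma_k^Tp_{k+1}=0$, so $g_k^Tp_{k+1}=-1$. Because $m\ge2$, for $k\ge0$ we also have
$$K_{k+1}\gamma_{k-1}=\Delta_{k-1}p_{k-1},\qquad \gamma_{k-1}^Tp_{k+1}=-\frac{\Delta_{k-1}\,p_{k-1}^Tg_{k+1}}{W_{k+1}}. \tag{4.2}$$

### 4.2 Choice of the gradients

Let $q=1$ or $q=6m+8$, and let $a>0$ be sufficiently small in terms of $m$. In this section the constants in $O(\cdot)$ and $\asymp$ depend only on $m$. Put
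$$a_k=4^{-k}a,\qquad \Delta_k=a_k^q\ \ (k\ge0),\qquad \alpha_l=4^{-ml}a,\qquad P_l=\alpha_l^{-2m-5}.$$
Block $l\ge0$ consists of the indices $lm,\dots,lm+m-1$.

Let $e_1,e_2,e$ be the coordinate vectors of $R^3$. Vectors orthogonal to $e$ are called horizontal, and $\bar p$ denotes the horizontal part of $p$. Let $u_l=e_1$ for even $l$ and $u_l=e_2$ for odd $l$. Set
$$v_l=u_l+\alpha_{l-1}u_{l+1},\qquad w_l=u_l-\alpha_lu_{l+1}.$$
Then
$$w_{l'}^Tv_l=\begin{cases}1-\alpha_{l'}\alpha_{l-1},& l'-l\text{ even},\\ \alpha_{l-1}-\alpha_{l'},& l'-l\text{ odd}.\end{cases} \tag{4.3}$$

Start with $p_{-1}=\alpha_0^{1-m}P_0v_0$ and $g_{-1}=-p_{-1}/\|p_{-1}\|^2$. The first direction is then that of steepest descent, as required. For $k\ge0$ let
$$g_k=\rho_k(e+\xi_k),\qquad \rho_0=1,\quad \xi_0=0.$$
For $k$ in block $l$, put $c_k=1/(\rho_kw_l^Tp_k)$ and
$$(\rho_{k+1},\xi_{k+1})=\begin{cases}\big(\rho_k/(1-a_k),\ \xi_k+c_kw_l\big),&k\text{ is not last in its block},\\ \big(\rho_k,\ \xi_k+c_kw_l-\eta_ly_l\big),&k\text{ is last in its block}.\end{cases} \tag{4.4}$$
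In the second case $y_l$ is the horizontal vector with $y_l^Tp_k=0$ and $y_l^Tv_{l+1}=1$. These rules give $g_{k+1}^Tp_k=0$ and $1\le\rho_k\le2$. Only $\Delta_{-1}$ and the numbers $\eta_l$ remain to be chosen.

For $k=lm$, the plane spanned by $g_k$ and $g_{k+1}$ has the normal vector $z_l=v_{l+1}-(\xi_k^Tv_{l+1})e$. The vector $p_{k+1}-a_kp_k+e/\rho_{k+1}$ is orthogonal to both gradients. So a number $b_l$ is defined by
$$p_{k+1}=a_kp_k-(e+b_lz_l)/\rho_{k+1},\qquad k=lm. \tag{4.5}$$

**Lemma 4.1** *The numbers $\Delta_{-1}>0$ and $\eta_l\in(0,\alpha_l^{m+2}/P_l]$ can be chosen so that the construction never breaks down, $\|\xi_{k+1}-\xi_k\|\le a_k$, and for $k=lm+j$ with $0\le j<m$,*
$$\bar p_k=X_k\big(v_l+O(\alpha_l^2)\big),\quad X_k\asymp\alpha_l^{j+1-m}P_l,\quad c_k\asymp\frac1{X_k},\quad w_{l-1}^Tp_k\ge-O(\alpha_l^3P_l). \tag{4.6}$$

**Proof** We use induction on $l$ with the following two hypotheses.

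(A) $\bar p_{lm}=X(v_l+r)$ with $\frac13\le X/(\alpha_l^{1-m}P_l)\le1$ and $\|r\|\le\alpha_l^2$. Moreover $w_{l-1}^Tp_{lm}\ge0$.

(B) $\alpha_l^{m+3}P_l\le|b_l|\le\alpha_l^3P_l$.

*Step 1: the start.* Since $g_0=e$, (4.1) gives $p_0=p_{-1}-e$. So (A) holds for $l=0$.

Next, $p_{-1}^Tg_1=\rho_1$. The vector $\zeta=T_{-1}^Tg_1=\rho_1(c_0w_0+g_{-1})$ is nonzero, because $w_0$ and $v_0$ are not parallel. We have $W_1=\Delta_{-1}\rho_1^2+t_0\|\zeta\|^2$. Computing $\gamma_{-1}^Tp_1$ from both (4.2) and (4.5), we find
$$b_0\,g_{-1}^Tv_1=\frac{t_0\|\zeta\|^2}{\Delta_{-1}\rho_1^2+t_0\|\zeta\|^2}.$$
Neither $t_0$ nor $\zeta$ depends on $\Delta_{-1}$, so the right side takes every value in $(0,1)$. Since $0<|g_{-1}^Tv_1|\le1/P_0$, we can choose $\Delta_{-1}$ so that $|b_0|=\alpha_0^3P_0$.

*Step 2: inside a block.* Assume (A) and (B) for $l$. In Steps 2–4 we subtract $lm$ from all iteration indices and omit the subscript $l$. Put
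$$h=e+bz,\qquad \Gamma=\operatorname{span}\{g_0,g_1\},\qquad \Pi=\operatorname{span}\{p_0,p_1\}=\operatorname{span}\{p_0,h\}.$$
The matrix $(g_i^Tp_j)_{i,j=0,1}$ has determinant $1$. So a vector in $\Pi$ is determined by its inner products with $\Gamma$. By (4.4), $g_j\in\Gamma$ and $g_j^Th=\rho_j$ for $j<m$. We claim that
$$p_{j+1}=a_jp_j-h/\rho_{j+1},\qquad 0\le j\le m-2. \tag{4.7}$$

For $j=0$ this is (4.5). For $j\ge1$, both $g_{j+1}$ and $\gamma_{j-1}$ lie on the line $\Gamma\cap p_j^\perp$. By (4.2), $K_{j+1}g_{j+1}$ is a multiple of $p_{j-1}$. Hence $p_{j+1}\in\Pi$ by (4.1). Both sides of (4.7) have inner product $-1$ with $g_j$ and with $g_{j+1}$, and these gradients span $\Gamma$. This proves (4.7).

It follows that $p_j=a_0\cdots a_{j-1}p_0+O(\alpha^3P)$. This gives (4.6) successively for each $j$, and shows that each $c_j$ is defined and positive. It also shows that $y$ is defined and $\|y\|=O(1)$. The increments of $\xi$ are $O(1/P)$, so they satisfy the stated bound.

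*Step 3: the first direction of the next block.* Write
$$p=p_{m-1},\quad \rho=\rho_{m-1},\quad T=T_{m-1},\quad A=\Delta_{m-2}/a_{m-2}^2\asymp\alpha^{q-2},$$
$$g^*=\rho(e+\xi_{m-1}+c_{m-1}w).$$
Both $g^*$ and $\gamma_{m-2}$ lie on $\Gamma\cap p^\perp$. Comparing their $e$-components gives $\gamma_{m-2}=a_{m-2}g^*$. By (4.2) and (4.7),
$$K_mg^*=A(p+h/\rho). \tag{4.8}$$

Let $\nu=g^*/\rho-y/b$. It is orthogonal to $p$ and $h$, so it is normal to $\Pi$. Also $\|\nu\|\asymp1$, $\nu^Tz=-1/b$, and
$$g_m=(1-\eta b)g^*+\rho\eta b\,\nu. \tag{4.9}$$
The matrix $K_m$ uses exactly the pairs $0,\dots,m-2$, whose steps are orthogonal to $\nu$. Hence $K_m\nu=t_{m-1}T_{m-2}\cdots T_0\nu$.

For $j\le m-2$, the map $T_j$ fixes $z$ and sends $\Pi$ onto the line spanned by $p_{j+1}$. Since $\nu+b\|\nu\|^2z\in\Pi$ and $Tp=0$, we get
$$TK_m\nu=-t_{m-1}b\|\nu\|^2\,Tz. \tag{4.10}$$
The vector $\gamma_{m-1}=\rho(c_{m-1}w-\eta y)$ is horizontal, so $Te=e$ and $Tz=z+\rho\eta p$. Substituting (4.8)–(4.10) in (4.1) gives
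$$p_m=\frac{Y(z+\rho\eta p)-e}{\rho(1+\eta Y)},\qquad Y=Y(\eta)=\frac{\rho^2t_{m-1}b^2\|\nu\|^2\eta}{A(1-\eta b)}-b. \tag{4.11}$$

On the interval $0\le\eta\le\alpha^{m+2}/P$ we have $|\eta b|\le\alpha^{m+5}$ and $\|\gamma_{m-1}\|\asymp1/P$. Hence $t_{m-1}/A\asymp\alpha^2P^2$, and $Y$ is continuous there. At the left endpoint, $|Y|\le\alpha^3P$. At the right endpoint, (B) shows that $Y+b$ is at least a constant times
$$\alpha^2P^2\cdot\alpha^{2m+6}P^2\cdot\alpha^{m+2}/P=\alpha^{-m}P.$$
For small $a$ we can therefore choose $\eta$ so that
$$Y=\alpha_{l+1}^{1-m}P_{l+1}\asymp\alpha^{1-m}P.$$
Then $0<\eta Y=O(\alpha^3)$ and $\|\rho\eta\bar p\|=O(\alpha^{m+2})$. Also $\bar z=v_{l+1}$, $w^Tz=0$ and $w^Tp>0$. So (4.11) proves (A) for $l+1$.

*Step 4: the second direction of the next block.* Now $c_m\asymp\alpha^{m-1}/P$ and $t_m\asymp A$. By (4.3) and (4.6),
$$\chi:=p^Tg_{m+1}=\rho_{m+1}c_mw_{l+1}^Tp\asymp\alpha^m.$$
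We show that $W_{m+1}\asymp A$.

For $1\le j\le m$ we have $\|\gamma_j\|=O(\alpha)$, so $1/t_j=O(1/A)$. Lemma 2.1 gives $\|K_{m+1}^{-1}\|=O(1/A)$, which proves the lower bound.

For the upper bound, write
$$W_{m+1}=\Delta_{m-1}\chi^2+\zeta^TK'\zeta,\qquad \zeta=g_{m+1}-\chi\gamma_{m-1},$$
where $K'$ is built from $t_mI$ with the pairs $1,\dots,m-2$. The vector
$$\zeta/\rho_{m+1}-g^*/\rho=-\eta y+c_mw_{l+1}-\chi\gamma_{m-1}/\rho_{m+1}$$
is horizontal, orthogonal to $p$, and of size $O(1/P)$. It is therefore $O(1/P)$ times $y=b(g^*/\rho-\nu)$. So $\zeta$ is a combination of $g^*$ and $\nu$ with bounded coefficients.

We have $\nu^TK'\nu=t_m\|\nu\|^2$. If $m\ge3$, the secant equation gives $g^{*T}K'g^*=A$, as in (4.8). If $m=2$, then $K'=t_mI$. In both cases $W_{m+1}=O(A)$.

Finally, compute $\gamma_{m-1}^Tp_{m+1}$ from both (4.2) and (4.5):
$$\frac{b_{l+1}\,\gamma_{m-1}^Tv_{l+2}}{\rho_{m+1}}=\frac{\Delta_{m-1}\chi}{W_{m+1}}\asymp\alpha^{m+2}.$$
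Since $\gamma_{m-1}^Tv_{l+2}\asymp1/P$, we get $b_{l+1}\asymp\alpha^{m+2}P$. As $3<m+2<m+3$, this proves (B) for $l+1$ when $a$ is small. None of the smallness conditions on $a$ depends on $l$. ∎

The next lemma provides the inequalities needed for convexity.

**Lemma 4.2** *For each $i\ge-1$ there is $\kappa_i>0$ such that*
$$g_i^Tp_k\ge0\quad(-1\le k<i),\qquad g_i^Tp_k\le-\kappa_i\|p_k\|\quad(k\ge i).$$

**Proof** Let $j$ lie in block $l'$ and $k$ in block $l$. Put $E_{jk}=(\xi_{j+1}-\xi_j)^Tp_k$. By Lemma 4.1,
$$\xi_{j+1}-\xi_j=c_j\big(w_{l'}+O(\alpha_{l'}^{m+2})\big),$$
and the sum of the $c_j$ over block $l'$ is $\asymp1/P_{l'}$. From (4.3) and (4.6) we obtain:

1. If $l'-l$ is even, then $E_{jk}\ge c_jX_k/2$.
2. If $l'-l$ is odd and $l'>l$, then $E_{jk}\ge c_jX_k(\alpha_l-O(\alpha_l^2))>0$.
3. If $l'=l-1$, then $E_{jk}\ge-O(\alpha_l^3)$.
4. If $l'-l$ is odd and $l'\le l-3$, then $E_{jk}\ge-O(a)\,c_jX_k$.

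For $0\le k<i$, cases 1 and 2 give $g_i^Tp_k=\rho_i\sum_{j=k+1}^{i-1}E_{jk}\ge0$. Since $p_{-1}=\bar p_0$, they also give $g_i^Tp_{-1}=\rho_i\sum_{j=0}^{i-1}E_{j0}\ge0$ for $i\ge0$.

For $0\le i\le k$ we have
$$-g_i^Tp_k/\rho_i=1/\rho_k+\sum_{j=i}^{k-1}E_{jk}.$$
Every block of type 4 that meets this sum is followed by a complete block of type 1 within the sum. Since $P_{l'+1}\asymp P_{l'}$ and $a$ is small, the former cancels at most half of the latter. The right side is therefore at least $\frac12-O(a^3)\ge\frac14$.

For fixed $i$ and large $k$, one of the two blocks after that of $i$ is complete and of type 1. It contributes at least $X_k$ times a positive constant depending on $i$. Also $\|p_k\|=O(X_k)$, because $e^Tp_k=-1/\rho_k-\xi_k^T\bar p_k$. This gives $\kappa_i$ for $i\ge0$.

Finally, $g_{-1}$ is a negative multiple of $v_0$, and $v_0^Tp_k\ge X_k(a-O(a^2))$ for $k\ge0$. This gives $\kappa_{-1}$. ∎

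## 5. Nonconvergence on convex functions

**Theorem 5.1** *Let $m\ge2$. There are functions $f:R^3\to R$ of each of the following two kinds for which Method L($m$), from a suitable starting point, generates an infinite sequence with $\inf_k\|g_k\|>0$ and $\inf_kf_k>\min f$.*

*(i) The function $f$ is convex and $C^\infty$, has a bounded Hessian, and attains its minimum. Thus H2 holds.*

*(ii) The function $f$ is strongly convex, and its gradient is Hölder continuous with exponent $1/(6m+7)$ on bounded sets. Thus H1 holds. The iterates converge to a nonstationary point.*

*In both cases every step goes to the unique minimizer on the search line and satisfies the strong Wolfe conditions for all $\beta\in(0,\frac12)$ and $\sigma\in(\beta,1)$. The same sequence is generated by L-BFGS and by the non-quasi-Newton version (2.3).*

**Proof** Use Section 4 with $q=1$ for (i) and $q=6m+8$ for (ii). The sequence is now fixed, and constants may depend on it. Set
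$$x_{-1}=0,\qquad x_{k+1}=x_k+\Delta_kp_k,\qquad \phi_k=\tfrac12\sum_{j\ge k}\Delta_j,\qquad \ell_i(x)=\phi_i+g_i^T(x-x_i).$$

*Step 1: strict support inequalities.* We have
$$\phi_j-\ell_i(x_j)=\begin{cases}\sum_{k=j}^{i-1}\Delta_k\,(g_i^Tp_k+\frac12),&j<i,\\[2pt] \sum_{k=i}^{j-1}\Delta_k\,(-g_i^Tp_k-\frac12),&j>i.\end{cases}$$
Recall that $g_i^Tp_i=g_i^Tp_{i+1}=-1$ and $\sum_{k>i+1}\Delta_k\le\Delta_{i+1}/3$. Lemma 4.2 therefore gives
$$\phi_j-\ell_i(x_j)\ge\tfrac12\Delta_{\min\{i,j\}},\qquad i\ne j. \tag{5.1}$$
We now replace $\ell_i$ by a strictly convex function $Q_i$, with the same value and gradient at $x_i$, such that
$$\phi_j-Q_i(x_j)\ge\tfrac14\Delta_{\min\{i,j\}},\qquad i\ne j. \tag{5.2}$$

In case (i), Lemma 4.2 also gives $\phi_j-\ell_i(x_j)\ge\kappa_i\|x_j-x_i\|-\phi_i$ for $j>i$. Together with (5.1), this shows that $(\phi_j-\ell_i(x_j))/(1+\|x_j-x_i\|)$ has a positive infimum over $j\neq i$. So we may take
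$$Q_i(x)=\ell_i(x)+\mu_i\Big(\sqrt{1+\|x-x_i\|^2}-1\Big)$$
with $\mu_i\in(0,a_i]$ sufficiently small.

In case (ii), (4.6) gives $\|\delta_k\|=O(a_k^{q-3m-4})=O(\Delta_k^{1/2})$. Hence $\{x_k\}$ converges, and $\|x_i-x_j\|^2=O(\Delta_{\min\{i,j\}})$. So we may take $Q_i(x)=\ell_i(x)+\frac\mu2\|x-x_i\|^2$ with a single small $\mu>0$.

In both cases
$$\sup_x\|\nabla Q_j(x)-\nabla Q_k(x)\|=O(a_k),\qquad j\ge k. \tag{5.3}$$

*Step 2: smoothed maxima.* Fix a convex $C^\infty$ function $\psi$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$. Then $0\le\psi'\le1$ and $0\le\psi(t)-\max\{t,0\}\le1$. Let $\varepsilon_k=\varepsilon\Delta_k$, with $\varepsilon>0$ so small that $\sum_{k\ge i}\varepsilon_k\le\Delta_i/8$ for all $i\ge-1$. For a given $N$, define
$$F_N=Q_N,\qquad F_k=Q_k+\varepsilon_k\,\psi\Big(\frac{F_{k+1}-Q_k}{\varepsilon_k}\Big),\qquad k=N-1,\dots,-1. \tag{5.4}$$
This standard smoothed maximum is convex and nondecreasing in its two arguments, so each $F_k$ is convex. At every point, $\nabla F_k$ is a convex combination of the $\nabla Q_j$ with $j\ge k$. By (5.3), $G_k=F_{k+1}-Q_k$ satisfies $\|\nabla G_k\|=O(a_k)$, uniformly in $x$ and $N$.

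For $k<i<N$, (5.2) gives
$$F_{i+1}(x_i)\le\phi_i-\varepsilon_i-\Delta_i/8,\qquad Q_k(x_i)\le\phi_i-\varepsilon_k-\Delta_k/8.$$
Hence $F_{-1}=Q_i$ on a neighbourhood of $x_i$ that does not depend on $N$.

*Step 3: the limit in case (i).* Here $\varepsilon_k\asymp a_k$. We claim that for each $r\ge2$,
$$\sup_x\|\nabla^rF_k\|\le C_ra_k$$
uniformly in $k$ and $N$. Use induction on $r$. Differentiating (5.4) $r$ times gives $(1-\psi')\nabla^rQ_k+\psi'\nabla^rF_{k+1}$ and finitely many further terms. Each further term is $\varepsilon_k^{1-j}\psi^{(j)}$, with $j\ge2$, times a product of $j$ derivatives of $G_k$ of orders between $1$ and $r-1$. Each is therefore $O(a_k)$. Thus
$$\sup\|\nabla^rF_k\|\le\sup\|\nabla^rF_{k+1}\|+O(a_k),$$
and summation proves the claim.

By the Arzelà–Ascoli theorem, as $N\to\infty$ along a subsequence, $F_{-1}$ converges locally uniformly with all derivatives. The limit $F$ is convex and $C^\infty$, and its gradient and Hessian are bounded.

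Let $d=v_0-e$. Then $g_{-1}^Td<0$, and $g_i^Td\le-\frac12$ for $i\ge0$, since $\|\xi_i\|\le2a$. For sufficiently small $\mu_i$, all the derivatives $\nabla Q_i^Td$ are therefore bounded above by one negative constant. So is $\nabla F^Td$, and $F$ is unbounded below.

Put $f=\psi(F+2)$. This function is convex and $C^\infty$, has a bounded Hessian, and attains the minimum value $0$. It equals $Q_i+2$ near each $x_i$.

*Step 4: the limit in case (ii).* The functions $\tilde F_k=F_k-\frac\mu2\|x\|^2$ arise from (5.4) applied to affine functions, so they are convex. Let $\varpi_k$ be the modulus of continuity of $\nabla\tilde F_k$. Differentiating (5.4) once gives
$$\varpi_k(h)\le\varpi_{k+1}(h)+Ca_k\min\{1,\ ha_k^{1-q}\},\qquad \varpi_N=0.$$
Sum over $k$, splitting the sum where $a_k$ passes $h^{1/(q-1)}$. This gives $\varpi_{-1}(h)=O(h^{1/(q-1)})$, uniformly in $N$. Along a subsequence, $F_{-1}$ therefore converges to a strongly convex function $f$ with the stated regularity. It equals $Q_i$ near each $x_i$.

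*Step 5: the line searches.* In both cases
$$\nabla f(x_k)=g_k,\qquad g_{k+1}^T\delta_k=0,\qquad f(x_{k+1})=f(x_k)+\tfrac12g_k^T\delta_k.$$
So the strong Wolfe conditions hold. The function $f$ is convex, and strictly convex near $x_{k+1}$. Hence $x_{k+1}$ is the unique minimizer on the search line. Also $2R_k=\Delta_k=\delta_k^T\gamma_k$, so (2.3) gives $\theta_k=1$.

The sequence of Section 4 is thus the one generated by the method, and $\|g_k\|\ge1$ for $k\ge0$. In case (i), $f(x_k)>2$ while $\min f=0$. In case (ii), the gradient at $\lim x_k$ has norm at least $1$, so $\lim f(x_k)>\min f$. ∎

**Corollary 5.2** *Let $m\ge2$. Even under H1 and H2, there is no bound for $f_N-\min f$ that tends to zero and depends on the problem only through $n$, $L$ and the distance from the starting point to the set of minimizers. In particular, that distance cannot replace $D$ in (3.3).*

**Proof** Take $f$ from Theorem 5.1(i) and fix a minimizer $x_*$. Let $S_N$ be a closed ball containing $x_*$ and the first $N$ iterates in its interior. The convex function $f+\operatorname{dist}(\cdot,S_N)^2$ has bounded level sets, and its gradient has a Lipschitz constant independent of $N$. It has the minimizer $x_*$ and produces the same first $N$ iterates. Its value at each of them exceeds the minimum by at least $2$. ∎

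**Remark 5.3** For exact line searches satisfying (2.2), dimension three is the smallest possible in Theorem 5.1. In $R^2$, the relation $\gamma_k^Td_{k+1}=0$ determines the search line. So every memory gives the same iterates as $m=1$, and Proposition 3.3 applies.

We do not know whether the exponent $1/3$ in (3.3) is optimal for any $m\ge2$.
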